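# A Decidable Criterion for Higher-Kinded (Co)datatypes in Higher-order Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order logic (HOL) can construct lazy lists and, more generally, the datatypes and codatatypes of bounded natural functors. This paper treats arbitrary finite systems of simply kinded recursive type equations. Parameters may be type operators, recursive calls may be nested, and anything may stand to the left of a function arrow. The equations are built over a fixed finite stock of bounded natural functors whose sizes on finite sets are known.

Each system has a *level*, which is a natural number or $\infty$. Provided its types are inhabited, the system can be solved by subsets of a single HOL type if and only if its level is finite. HOL then derives the constructors, corecursion and coinduction from inhabitedness, which is automatic for codatatypes. Finiteness of the level is decidable, though not in elementary time.

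**Key words.** Higher-order logic, corecursion, coinduction, nested datatypes, recursion schemes

# 1 Introduction

A theorem prover that follows the definitional approach must construct every recursive type that its users declare. The construction determines which declarations can be accepted.

Paulson [14] showed how HOL can express coinductive as well as inductive types. He fixed one large type of trees and obtained finitely branching data structures as subsets of it. For lazy lists he proved that corecursion defines a unique function and that equality can be established by coinduction.

The class of declarations has since grown. Berghofer and Wenzel [5] implemented infinitely branching datatypes. Traytel, Popescu and Blanchette [18] constructed initial algebras and final coalgebras for all *bounded natural functors* (BNFs), which include non-free operators such as finite sets. The closest earlier work is that of Blanchette, Meier, Popescu and Traytel [8] on nonuniform types. There the arguments of a recursive call may differ from the parameters, but they must be formed by previously defined BNFs.

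Functional languages allow much more:

$$\begin{aligned}
\mathtt{Bush}\;x &= \mathtt{unit} + x\times \mathtt{Bush}\,(\mathtt{Bush}\;x)\\
\mathtt{Pow}\;x &= x + \mathtt{Pow}\,(x\Rightarrow \mathtt{bool})\\
\mathtt{Fix}\;f &= f\,(\mathtt{Fix}\;f)
\end{aligned}$$

The first equation, due to Bird and Meertens [6], nests one recursive call in another. The second changes its parameter contravariantly. The third has an operator as its parameter. HOL cannot accept all such declarations: Gunter [10] pointed out that some ML declarations have no solution in it.

This paper finds the exact boundary. We fix finitely many BNFs whose sizes on finite sets are known, and consider all finite systems of simply kinded equations over them and $\Rightarrow$. No positivity condition is imposed. We do require the declared types to be inhabited, as HOL types must be. Theorem 10 says that there are two possibilities, and that an algorithm can tell which one holds.

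- One HOL type contains solutions of all the required instances of the equations, and their constructors, corecursion and coinduction are derivable from inhabitedness.
- In the least standard model, no type contains even a family of non-empty sets with injective constructors.

When all parameters are types and HOL proves inhabitedness, the first case yields ordinary polymorphic type operators. In particular, HOL defines `Bush` both inductively and coinductively. The proofs are mathematical and have not been checked by machine.

§2 recalls HOL and BNFs, and §3 defines declarations and their solutions. §4 derives corecursion when the domains of function spaces are held fixed. §5 introduces the level and proves that it must be finite. §6 constructs the solution, and §7 computes the level and proves the main theorem. §8 treats type operators and examples. §9 concludes with related work.

# 2 HOL and its functors

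## 2.1 The logic

HOL is Church's simple type theory with type variables, infinity, Hilbert's choice operator and type definitions. A *set* is a subset of a type and may be empty. Inside HOL, all members of a family of sets lie in one type. We write $1$ for a singleton and $X\to Y$ for the set of functions from $X$ to $Y$.

Put $\beth_0=\aleph_0$ and $\beth_{k+1}=2^{\beth_k}$. The *least standard model* has full function spaces, and it interprets the type of individuals and every type variable by a countably infinite set. Each type, including each defined type, then has at most $\beth_k$ elements for some finite $k$.

## 2.2 Bounded natural functors

An $n$-ary BNF $B$ is a functor with operations $\mathtt{set}_1,\dots,\mathtt{set}_n$ that return the elements stored in each argument position. These are natural:

$$\mathtt{set}_i\,(B(f_1,\dots,f_n)\,e)=f_i[\mathtt{set}_i\,e].$$

The value $B(f_1,\dots,f_n)\,e$ depends only on the restriction of each $f_i$ to $\mathtt{set}_i\,e$. The sets $\mathtt{set}_i\,e$ have bounded cardinality, and $B$ preserves weak pullbacks. For sets $X_i$, the set $B(X_1,\dots,X_n)$ consists of those $e$ with $\mathtt{set}_i\,e\subseteq X_i$ for all $i$.

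We use the following theorem of [18]. The BNFs include constants, projections, sums, products and $V\Rightarrow(-)$ for each type $V$, and they are closed under composition. For every unary BNF $G$, HOL defines a type $Z$ and a bijection $\mathtt{out}:Z\to GZ$ such that for each $c:X\to GX$ there is exactly one $h:X\to Z$ with $\mathtt{out}\circ h=Gh\circ c$.

Fix a finite stock of BNFs, the *basic operators*, including `unit`, `bool`, `nat`, $+$ and $\times$. They must have no hidden type parameters. They must also have no dummy arguments: for each $i$, some $e\in B(1,\dots,1)$ has $\mathtt{set}_i\,e\ne\emptyset$. In addition, we treat type variables as nullary basic operators.

## 2.3 Counting

A functor preserves injections between non-empty sets, since these have left inverses. We need a little more.

**Lemma 1** Let $B$ be basic and let $X_1,\dots,X_n$ be non-empty. Then each $X_i$ injects into $B(\vec X)$. If $B(\vec X)$ is finite and has as many elements as $X_i$, then $B(1,\dots,1)$ and all $X_j$ with $j\neq i$ are singletons.

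**Proof** Choose $e\in B(1,\dots,1)$ with $\mathtt{set}_i\,e\neq\emptyset$. Regard elements $x_j\in X_j$ as maps $1\to X_j$, and put $e[\vec x]=B(\vec x)\,e$. Then $\mathtt{set}_i\,e[\vec x]=\{x_i\}$. So $x_i\mapsto e[\vec x]$ is injective when the other $x_j$ are fixed.

Under the second hypothesis this injection is onto. The surjection $B(\vec X)\to B(1,\dots,1)$ is therefore constantly $e$, so $B(1,\dots,1)=\{e\}$. As there are no dummy arguments, every $\mathtt{set}_j\,e$ is non-empty. For $j\ne i$, every element of $B(\vec X)$ thus has $\mathtt{set}_j$ equal to the fixed singleton $\{x_j\}$. Applying this to the elements $e[\vec y]$ gives $X_j=\{x_j\}$. ∎

A *size* is a positive integer or $\infty$. Let $|B|(k_1,\dots,k_n)$ be the size of $B(\vec X)$ when $X_i$ has size $k_i$. This function is monotone and is at least each $k_i$. Type variables have size $\infty$ by convention.

There is a number $N\ge2$ such that all these functions respect the identification of all finite sizes $\ge N$. Indeed, the finite tuples with $|B|(\vec k)=\infty$ form an upward closed set. By Dickson's lemma it has finitely many minimal elements, and any $N$ bounding their coordinates will do. Exponentiation respects the same identification.

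Each basic operator therefore has a finite *size table* over $\{1,\dots,N,\infty\}$. We assume throughout that these tables, and the properties of §2.2, are theorems of HOL. For sums, products, lists, finite sets, countable sets, finite multisets and discrete distributions, one may take $N=2$ and the tables are obvious.

# 3 Recursive declarations

## 3.1 Equations and codes

*Kinds* are generated from $*$ by $\kappa\to\kappa'$. The basic operators and $\Rightarrow$ have their evident kinds. *Terms* are formed by well-kinded application. A *declaration* has three parts.

1. Finitely many *names* $T$, each with a kind and one equation $T\,x_1\dots x_m=t_T$ of kind $*$. The term $t_T$ may contain the parameters $x_i$, any names, $\Rightarrow$, and basic operators other than type variables.
2. Finitely many *roots*, which are the types that the user wants. They are terms of kind $*$ without parameters, and may contain type variables.
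3. A set $W$ of infinite sequences of names, given by a closed HOL term. Membership in $W$ must be provably unaffected by adding or deleting a finite prefix.

The set $W$ says which infinite descents a value may contain. It contains all sequences for codatatypes and none for datatypes. It may also be a parity condition, the usual means of mixing least and greatest fixedpoints [16].

A *code* is a term of kind $*$ without parameters. Each code has a finite list of *children*.

- The children of $B\,\sigma_1\dots\sigma_n$ are $\sigma_1,\dots,\sigma_n$.
- The children of $\delta\Rightarrow\rho$ are $\delta$ and $\rho$.
- The only child of $T\,\vec u$ is its unfolding $t_T[\vec u/\vec x]$.

The edge from $\delta\Rightarrow\rho$ to $\delta$ is *negative*. All other edges are *positive*. Let $Q$ be the set of codes reachable from the roots. It is often infinite, but it is easily defined in HOL.

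An infinite path meets infinitely many codes headed by names, since the other edges shorten the code. The sequence of these names is the *trace* of the path.

## 3.2 Coalgebras

A function space is not a covariant functor of its domain. So let us hold the domains fixed, using a family $E=(E_\delta)_{\delta\in Q}$ of non-empty sets, the *exponents*. For a code $\sigma$ with positive children $\sigma_1,\dots,\sigma_n$, define

$$F^E_\sigma(X_1,\dots,X_n)=\begin{cases}
B(X_1,\dots,X_n) & \text{if } \sigma=B\,\sigma_1\dots\sigma_n;\\
E_\delta\to X_1 & \text{if } \sigma=\delta\Rightarrow\sigma_1;\\
X_1 & \text{if } \sigma \text{ is headed by a name.}
\end{cases}$$

An *$E$-coalgebra* is a family $(X_\sigma)_{\sigma\in Q}$ with maps $c_\sigma:X_\sigma\to F^E_\sigma(X_{\sigma_1},\dots,X_{\sigma_n})$. A *homomorphism* into $(D,\mathtt{out})$ is a family of maps $h_\sigma:X_\sigma\to D_\sigma$ satisfying the corecursion equations

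$$\mathtt{out}_\sigma\circ h_\sigma=F^E_\sigma(h_{\sigma_1},\dots,h_{\sigma_n})\circ c_\sigma. \tag{1}$$

In the three cases above, the *components* of $x\in X_\sigma$ are respectively the members of the sets $\mathtt{set}_i(c_\sigma x)$, the values of the function $c_\sigma x$, and $c_\sigma x$ itself. Each is taken together with its code. A *branch* is an infinite sequence in which each entry is a component of the one before. It lies over a path of codes and so has a trace.

A homomorphism maps the components of $x$ onto those of $hx$, by naturality. It therefore preserves branches, and every branch from $hx$ lifts to a branch from $x$.

Call a coalgebra *admissible* if all its branches have traces in $W$. Call it *final* if it is admissible and receives exactly one homomorphism from every admissible coalgebra. In HOL, finality is a polymorphic statement: the source coalgebra may lie in any type.

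## 3.3 Solutions

A *realization* of a declaration is a family $D$ of non-empty subsets of one type, with maps `out` that make it a final $D$-coalgebra. Thus the exponents are the very sets being defined.

A realization supplies everything that Paulson derives for lazy lists. Finality is the existence and uniqueness of corecursive functions. The maps `out` are bijections, by Lemma 2 below, and their inverses are the constructors.

Coinduction also follows. Let $R_\sigma\subseteq D_\sigma\times D_\sigma$ be a bisimulation: for each $(x,y)\in R_\sigma$, some element of $F^D_\sigma(R_{\sigma_1},\dots,R_{\sigma_n})$ projects to $\mathtt{out}\,x$ and to $\mathtt{out}\,y$. Choosing such elements makes $R$ a coalgebra, and both projections are homomorphisms. So $R$ is admissible, and the projections coincide.

If $W$ is empty, the component relation is well-founded. We then obtain structural induction and recursion.

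For impossibility results we use a much weaker notion. A *weak solution* is a family $X$ of non-empty sets such that $F^X_\sigma(X_{\sigma_1},\dots,X_{\sigma_n})$ injects into $X_\sigma$ for every $\sigma\in Q$.

# 4 Corecursion with fixed exponents

In this section, $Q$ may be any set of codes that is closed under children and involves finitely many type variables. A type variable may stand for any given set.

## 4.1 A final coalgebra

**Lemma 2** For every family $E$ of exponents, HOL defines a final $E$-coalgebra $\Gamma(E)$. Its structure maps are bijections.

**Proof** Let $V$ be the type containing the exponents. Apply the theorem of §2.2 to

$$G\,X=\mathtt{code}\times\Big(\textstyle\sum_B B(X,\dots,X)+(V\Rightarrow \mathtt{unit}+X)+X\Big),$$

obtaining $\mathtt{out}:Z\to GZ$. A function on $E_\delta$ is represented as a partial function on $V$. Then each $F^E_\sigma$, applied to subsets of $Z$, gives a subset of one of the summands.

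Let $Z_\sigma$ consist of the elements whose tag is $\sigma$. Call $z$ *correct* if $\mathtt{out}\,z=(\sigma,y)$ with $\sigma\in Q$ and $y\in F^E_\sigma(Z_{\sigma_1},\dots,Z_{\sigma_n})$. Let $\Gamma(E)_\sigma$ consist of those $z\in Z_\sigma$ such that $z$ and all its iterated components are correct and every branch from $z$ has its trace in $W$.

Since $W$ ignores finite prefixes, a correct element belongs to $\Gamma(E)$ if and only if all its components do. So $\Gamma(E)$ is an admissible coalgebra with bijective structure maps.

An $E$-coalgebra $X$ gives a $G$-coalgebra on the disjoint union of the $X_\sigma$. Let $h$ be the unique $G$-homomorphism from it into $Z$. The image of $h$ consists of correct elements and is closed under components. Branches lift along $h$, so the image lies in $\Gamma(E)$ when $X$ is admissible. Conversely, every homomorphism $X\to\Gamma(E)$ is a $G$-homomorphism into $Z$ and therefore equals $h$. ∎

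Call the declaration *inhabited* if every $\Gamma(1)_\sigma$ is non-empty. Equivalently, some admissible $1$-coalgebra consists of non-empty sets. Every codatatype declaration is inhabited, provably in HOL: take $X_\sigma=1$ with arbitrary structure maps.

The exponents make no difference here. Precomposing with arbitrary maps $E'_\delta\to E_\delta$ turns an $E$-coalgebra into an $E'$-coalgebra without creating branches. So for an inhabited declaration all the sets $\Gamma(E)_\sigma$ are non-empty, and a declaration that has a realization is inhabited.

## 4.2 Corecursion with exits

To compare final coalgebras we need corecursion that may stop at certain codes and return a prescribed value. Let $\theta$ be a substitution of codes for type variables. If $\sigma$ is not a variable, then $\theta\sigma$ has the same head as $\sigma$, and its children are the $\theta$-instances of those of $\sigma$.

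**Lemma 3** Let $D$ be a final $E$-coalgebra. Let $I$ and $J$ be disjoint sets of codes with $\theta(I\cup J)\subseteq Q$. Suppose that $I$ contains no variables and that the positive children of its members lie in $I\cup J$. Let $X$ be a family indexed by $I\cup J$, with maps

$$c_\sigma:X_\sigma\to F^E_{\theta\sigma}(X_{\sigma_1},\dots,X_{\sigma_n})\qquad(\sigma\in I),$$

such that every branch staying in $I$ has its trace in $W$.

(a) Any maps $g_\sigma:X_\sigma\to D_{\theta\sigma}$ for $\sigma\in J$ extend uniquely to $I$ so that

$$\mathtt{out}\circ g_\sigma=F^E_{\theta\sigma}(g_{\sigma_1},\dots,g_{\sigma_n})\circ c_\sigma\qquad(\sigma\in I).$$

(b) Suppose also that $(X,c)$ is the restriction of a final $E'$-coalgebra, where $E'_\delta$ is identified with $E_{\theta\delta}$ by a bijection for each arrow $\delta\Rightarrow\rho$ in $I$. If the given maps are bijections, then so are the new ones.

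**Proof** (a) Let $Y_\tau$ be the disjoint union of $D_\tau$ and the sets $X_\sigma$ with $\sigma\in I$ and $\theta\sigma=\tau$. Define $k_\sigma:X_\sigma\to Y_{\theta\sigma}$ to be the inclusion for $\sigma\in I$ and $g_\sigma$ for $\sigma\in J$. Make $Y$ a coalgebra by using `out` on $D$ and $F^E_{\theta\sigma}(k_{\sigma_1},\dots,k_{\sigma_n})\circ c_\sigma$ on $X_\sigma$.

A branch of $Y$ either stays in $I$ or eventually lies in $D$, so $Y$ is admissible. Any homomorphism $Y\to D$ is the identity on $D$, by finality. Such homomorphisms thus correspond exactly to the required extensions, and there is just one.

(b) Apply (a) again, with the final $E'$-coalgebra as target, the identity substitution, and the family $(D_{\theta\sigma})$ as source. This extends the inverses of the given maps. Both composites are identities, by the uniqueness in (a). ∎

# 5 The level of a declaration

A negative edge usually costs a power set. There are two exceptions: the codomain may be a singleton, or the domain may be finite. An exact criterion must detect both.

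## 5.1 Sizes and levels

A code is *trivial* if no positive path leads from it to a code headed by a basic operator $B$ with $|B|(1,\dots,1)>1$. Paths of length zero count. For example, `nat` $\Rightarrow$ `unit` is trivial, and type variables are not. The positive children of a trivial code are trivial. A non-trivial arrow has a non-trivial codomain.

A path is *essential* if all its codes are non-trivial. It may contain negative edges. Define the *size* $s(\sigma)$ to be $1$ if $\sigma$ is trivial, and $\infty$ if an infinite essential path starts at $\sigma$. On the remaining codes, use well-founded recursion:

$$s(B\,\vec\sigma)=|B|(s(\vec\sigma)),\qquad s(\delta\Rightarrow\rho)=s(\rho)^{s(\delta)},\qquad s(T\,\vec u)=s(t_T[\vec u/\vec x]). \tag{2}$$

A non-trivial code has a non-trivial positive child or a head with $|B|(1,\dots,1)>1$. So well-founded induction gives $s(\sigma)\geq2$ for all non-trivial $\sigma$. It follows that (2) holds for *every* non-trivial code: if an infinite essential path starts there, some child has size $\infty$ and both sides are $\infty$. In particular, all children of a non-trivial code of finite size have finite size.

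The *level* $\ell(\sigma)$ is $0$ if $s(\sigma)$ is finite. Otherwise, consider the finite paths from $\sigma$ all of whose codes have infinite size. Then $\ell(\sigma)$ is one plus the supremum of their numbers of negative edges.

Equivalently, $\ell$ is the least function into $\mathbb N\cup\{\infty\}$ that vanishes on codes of finite size and elsewhere satisfies

$$\ell(\sigma)=\max\big(\{1\}\cup\{\ell(\rho)\mid\rho\text{ a positive child}\}\cup\{1+\ell(\delta)\mid\delta\text{ a negative child}\}\big). \tag{3}$$

The *level of the declaration* is $\sup_{\sigma\in Q}\ell(\sigma)$. It does not depend on $W$.

## 5.2 A lower bound

**Proposition 4** Let $X$ be a weak solution, with the type variables interpreted by infinite sets. If $\ell(\sigma)>k$, then $|X_\sigma|\ge\beth_k$.

**Proof** If $\rho$ is a positive child of $\sigma$, then $X_\rho$ injects into $X_\sigma$. For basic operators this is Lemma 1, and for arrows we use constant functions. Hence $|X_\sigma|\ge2$ when $\sigma$ is non-trivial. For a non-trivial arrow it follows that

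$$|X_{\delta\Rightarrow\rho}|\ge 2^{|X_\delta|}. \tag{4}$$

Suppose that an infinite essential path starts at $\sigma$ and that $X_\sigma$ is finite. The cardinalities along the path cannot increase, so they are constant on some tail. By (4), this tail has no negative edge.

Consider a code on the tail headed by a basic operator $B$. Lemma 1 shows that $|B|(1,\dots,1)=1$, and that the children off the path have singleton sets and so are trivial. A positive path from the start of the tail must therefore stay on the tail or enter a trivial code. In neither case can it reach a head with $|B|(1,\dots,1)>1$. So the start of the tail is trivial, a contradiction.

Thus $X_\sigma$ is infinite whenever an infinite essential path starts at $\sigma$. On the remaining codes, well-founded induction with (2) shows that $X_\sigma$ has size at least $s(\sigma)$. So every code of infinite size has an infinite set.

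If $\ell(\sigma)>k$, some path of such codes starts at $\sigma$ and has $k$ negative edges. Work backwards along it, applying (4) at each of them. ∎

# 6 Deriving a realization

A realization is a fixedpoint of $\Gamma$ up to bijection. We cannot apply the Knaster-Tarski theorem, because $\Gamma(E)$ lies in a larger type than $E$. Instead we iterate $\Gamma$ finitely often.

The starting point matters. Codes of finite size may contain arrows nested to unbounded depth, so we must get all of them right at once.

## 6.1 The finite codes

**Lemma 5** Let $D$ be a final $E$-coalgebra of non-empty sets. Then $D_\sigma$ is a singleton for every trivial $\sigma$. If $|E_\sigma|=s(\sigma)$ for all codes of finite size, then $|D_\sigma|=s(\sigma)$ for all of them too.

**Proof** Let $I$ be the set of trivial codes in $Q$. For $\sigma\in I$, the set $F^E_\sigma(1,\dots,1)$ is a singleton. So the family of singletons over $I$ has unique structure maps, and the surjections $D_\sigma\to1$ commute with them. Branches lift along these surjections and hence have traces in $W$.

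Lemma 3(a), with $J$ empty, gives maps $1\to D_\sigma$. By uniqueness, the composites $D_\sigma\to1\to D_\sigma$ are identities.

The second claim follows by well-founded induction from (2), since `out` is bijective. ∎

## 6.2 The iteration

Define a family of subsets of `nat` by

$$E^0_\sigma=\begin{cases}\{1,\dots,s(\sigma)\}&\text{if } s(\sigma)\text{ is finite;}\\ \{1\}&\text{otherwise.}\end{cases}$$

Put $E^{k+1}=\Gamma(E^k)$. For each numeral $k$, this is a HOL definition of a family of subsets of some type $U_k$.

**Proposition 6** For each numeral $n$, HOL proves the following. If the declaration is inhabited and has level at most $n$, then $E^n$ carries a realization.

**Proof** Inhabitedness makes every $E^k_\sigma$ non-empty. We show in turn, for $k=0,\dots,n$, that

$$\ell(\sigma)\le k\quad\text{implies}\quad E^k_\sigma\cong E^{k+1}_\sigma. \tag{5}$$

By Lemma 5, every $E^k_\sigma$ has $s(\sigma)$ elements when $\ell(\sigma)=0$. This proves (5) for codes of level $0$, at every $k$.

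Let $k\geq1$. We compare $E^k=\Gamma(E^{k-1})$ with $E^{k+1}=\Gamma(E^k)$, using Lemma 3(b) with the identity substitution. Let $J$ consist of the type variables and the codes of level $0$. Let $I$ consist of the other codes of level at most $k$.

We already have bijections on $J$. By (3), the positive children of members of $I$ lie in $I\cup J$, and their negative children $\delta$ have level at most $k-1$. The previous instance of (5) lets us choose bijections $E^{k-1}_\delta\cong E^k_\delta$ between the exponents. The lemma now gives (5).

At $k=n$ we have $E^n_\sigma\cong\Gamma(E^n)_\sigma$ for every $\sigma\in Q$. Choose such bijections and transport the structure of $\Gamma(E^n)$ along them. This makes $E^n$ a final $E^n$-coalgebra. Only finitely many types are involved, so the argument is a HOL derivation. ∎

Suppose the only basic operators are `unit`, `bool`, `nat`, $+$, $\times$ and type variables. An element of $U_{k+1}$ is then determined, as in [14], by a set of pairs of a position and a label. Hence $|U_n|\le\beth_n$ in the least standard model.

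This bound is optimal. The codatatype of Boolean streams has level $1$ and cardinality $\beth_1$. Applying $(-)\Rightarrow\mathtt{bool}$ to it $n-1$ times gives level $n$ and cardinality $\beth_n$.

## 6.3 Uniqueness and substitution

Bijections $g$ act on function spaces by $f\mapsto g_\rho\circ f\circ g_\delta^{-1}$. With this action we may speak of bijections between realizations that commute with `out`.

**Lemma 7** Let $D$ and $D'$ be realizations of the same equations and the same $W$, over sets of codes $Q$ and $Q'$. They may interpret the type variables differently. Suppose that $Q$ has finite level and $\theta Q\subseteq Q'$. Then any bijections $D_\alpha\cong D'_{\theta\alpha}$, for the variables $\alpha\in Q$, extend uniquely to bijections $D_\sigma\cong D'_{\theta\sigma}$ that commute with `out` at all other codes.

**Proof** If $\sigma$ is trivial then so is $\theta\sigma$, and both sets are singletons by Lemma 5. On the other codes of finite size, commutation with `out` determines the bijections by well-founded recursion.

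Now treat the levels $k\geq1$ in order. Apply Lemma 3, where $J$ consists of the variables and the codes of lower level, and $I$ consists of the other codes of level $k$. The exponents have lower level and are identified by the bijections already obtained. ∎

Taking $\theta$ to be the identity, we see that a declaration of finite level has at most one realization, up to unique isomorphism.

# 7 Computing the level

Proposition 6 has a premise about infinitely many codes. Its truth would be of little use unless HOL could prove it. We obtain the proof from a finite computation.

## 7.1 Finite interpretations

Only finitely many kinds occur in a declaration. A *finite interpretation* $M$ consists of a finite set $M_\kappa$ for each of them, application maps $M_{\kappa\to\kappa'}\times M_\kappa\to M_{\kappa'}$, and a value for each symbol. Every term $u$ without parameters then has a value $[u]$. Say that $M$ *recognizes* a function on codes if that function is obtained from $[\sigma]$ by a given finite table.

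The next lemma adapts the finite models of recursion schemes due to Aehlig [3] and to Salvati and Walukiewicz [15]. We give the argument to show that HOL can carry it out.

**Lemma 8** Let $M$ be a finite interpretation and $L$ a finite lattice. Let $v$ be the least solution of

$$v(\sigma)=\varphi_\sigma(v(\sigma_1),\dots,v(\sigma_n)),$$

where $\sigma_1,\dots,\sigma_n$ are all the children of $\sigma$. Suppose that each $\varphi_\sigma:L^n\to L$ is monotone, and is given by a table in terms of the head of $\sigma$ and the $M$-values of its arguments. Then one can compute a finite interpretation that recognizes both $v$ and $[-]$, together with a HOL proof that it does.

**Proof** Put $L_*=L$. Let $L_{\kappa\to\kappa'}$ be the lattice of maps $M_\kappa\times L_\kappa\to L_{\kappa'}$ that are monotone in the second argument, ordered pointwise. Put $M'_\kappa=M_\kappa\times L_\kappa$, with application

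$$(m,d)\,(m',d')=(m\,m',\;d(m',d')).$$

Each symbol $h$ receives a value $([h],d_h)$. Write $\varphi_{h,\vec m}$ for the table entry, and $p_i=(m_i,a_i)$ for the arguments. If $h$ is basic or is $\Rightarrow$, put $d_h\,\vec p=\varphi_{h,\vec m}(\vec a)$. For the names, take the least solution of

$$d_T\,\vec p=\varphi_{T,\vec m}\big(\text{the second component of the value of } t_T \text{ at } \vec p\,\big).$$

The right side is monotone in the $a_i$ and in the unknowns. So finitely many iterations from $\bot$ compute the solution.

Let $w(\sigma)$ be the second component of the value of $\sigma$ in $M'$. By construction, $w$ satisfies the equations for $v$. Therefore $v\le w$.

For the converse, define a relation $d\lhd u$ by recursion on kinds. At kind $*$ it means $d\le v(u)$. At kind $\kappa\to\kappa'$ it means that $d'\lhd u'$ implies $d([u'],d')\lhd u\,u'$. We always have $\bot\lhd u$. Monotonicity gives $d_h\lhd h$ when $h$ is basic or is $\Rightarrow$.

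Suppose that the current iterates satisfy $d_T\lhd T$, and let $a_i\lhd u_i$. By induction on a term $t$, its value at the arguments $([u_i],a_i)$ has the form $([t[\vec u/\vec x]],d)$ with $d\lhd t[\vec u/\vec x]$. Take $t=t_T$ and use the equation for $v(T\vec u)$. This shows that the next iterates also satisfy $d_T\lhd T$. Hence the solution does, and $w\le v$.

There are finitely many kinds, so $\lhd$ requires only finitely many HOL definitions. The rest is induction on terms and evaluation of finite tables. ∎

## 7.2 The decision procedure

**Proposition 9** It is decidable whether a declaration has finite level. If it does, one can compute its level $n$ and a HOL proof that the level is at most $n$. No algorithm decides finiteness in elementary time.

**Proof** First fix $n$. Start from the one-point interpretation and apply Lemma 8 four times.

1. Non-triviality is a least solution over $\{0<1\}$. It holds if the head has $|B|(1,\dots,1)>1$ or if it holds of some positive child.
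2. Order $\{1,\dots,N,\infty\}$ in reverse. Let $\varphi_\sigma$ be constantly $1$ on trivial codes, and elsewhere be (2), computed with the size tables. The truncation of $s$ is a solution. Every solution agrees with it at codes where no infinite essential path starts, and elsewhere it is $\infty$. So it is the least solution in the reversed order.
3. The function $\min(\ell,n+1)$ is the least solution of the truncation of (3), with value $0$ on codes of finite size.
4. The property "some code reachable from $\sigma$ has level greater than $n$" is a least solution over $\{0<1\}$.

Evaluating the last interpretation at the roots decides whether the level is at most $n$, and yields a HOL proof if it is. We can therefore search for $n$, once we know that it exists.

To decide that, we use a theorem of Parys [13, Theorem 1.1]. It is decidable whether the tree generated by a higher-order recursion scheme satisfies a given sentence of MSO+U$^{\mathrm{fin}}$. This logic extends monadic second-order logic (MSO) by formulae $\mathsf UF.\,\psi$, meaning that $\psi$ holds of arbitrarily large finite sets $F$. All free variables of $\psi$ must range over finite sets.

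Read the declaration as a recursion scheme. The names are nonterminals, while $\Rightarrow$ and the basic operators are terminals. Insert a unary terminal at the top of each right side, and join the roots under one more terminal. The generated tree is the unravelling of the graph of codes.

Triviality is a reachability property and so is definable in MSO. The truncated size is the extremal labelling that satisfies the local equations of step 2, so it too is definable in MSO. Let $\psi(F)$ say that $F$ is a set of negative children lying on a finite downward path of nodes of infinite size. The level is infinite exactly when $\mathsf UF.\,\psi(F)$ holds.

For the last claim, Kobayashi and Ong [12] prove that deciding whether a given terminal occurs in the tree of an order-$k$ scheme is $(k-1)$-EXPTIME-complete. Turn such a scheme into a codatatype declaration by making its terminals into names. Equate the given terminal, applied to its parameters, with `Pow nat`. Equate every other terminal with the product of `unit` and its parameters.

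If the given terminal does not occur, $Q$ contains no arrow and the level is at most $1$. If it does, $Q$ contains all iterates of $(-)\Rightarrow\mathtt{bool}$ on `nat`, and the level is infinite. ∎

## 7.3 The main theorem

**Theorem 10** Let the basic operators be as in §2, and consider a declaration that is inhabited in the least standard model. The following are equivalent.

(a) Its level is finite.

(b) HOL defines a family $D$ of subsets of one type, with maps `out`, and derives from inhabitedness that they form a realization.

(c) In the least standard model, it has a weak solution whose sets all have cardinality at most $\beth_k$, for one finite $k$.

These conditions are decidable. When they hold, the realization is unique up to unique isomorphism, and its definitions and proofs can be computed from the declaration.

**Proof** Propositions 6 and 9 show that (a) implies (b), effectively. A realization is a weak solution within one type, so (b) implies (c) by soundness. If (c) holds, Proposition 4 bounds the level by $k+1$. Decidability is Proposition 9, and uniqueness is Lemma 7. ∎

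For codatatypes HOL proves the premise of inhabitedness, so (b) is unconditional. For datatypes, well-founded induction shows that non-emptiness of $\Gamma(1)_\sigma$ is the least solution of the evident Boolean equations. Lemma 8 then decides the premise and proves it when true, provided HOL knows which sets $B(\vec X)$ are empty for $X_i\in\{\emptyset,1\}$.

# 8 Type operators and examples

## 8.1 Polymorphic type operators

HOL has no variables for type operators, so a higher-kinded name such as `Fix` can only be represented by its instances. Other names can become true type operators.

**Corollary 11** Suppose that all parameters have kind $*$, that the roots are the codes $T\,\alpha_1\dots\alpha_m$ for all names $T$, and that HOL proves inhabitedness.

If the level is finite, HOL defines type operators for the names, with polymorphic bijections between the two sides of each equation. If the level is infinite and no arrow in $Q$ is trivial, then no HOL type operators have even provably injective polymorphic constructors for these equations.

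**Proof** For each name $T$, take the realization with the single root $T\vec\alpha$. Introduce the type operator $T$ by a type definition from the non-empty set $D_{T\vec\alpha}$. Each code $\sigma$ now denotes a HOL type $[\![\sigma]\!]$.

Let $D'$ be the realization for all the roots. We obtain bijections $[\![\sigma]\!]\cong D'_\sigma$ by induction on the term $\sigma\in Q$. For basic operators and arrows, use `out`.

For $\sigma=T\vec u$, instantiate the realization for $T$ at the types $[\![u_i]\!]$. If $\alpha_i$ is reachable from $T\vec\alpha$, then $u_i\in Q$, and the induction hypothesis gives $[\![u_i]\!]\cong D'_{u_i}$. Apply Lemma 7 with $\theta=[\vec u/\vec\alpha]$. Finally, `out` at $T\vec\alpha$ connects the two sides of the equation for $T$.

Conversely, type operators with injective constructors give a weak solution in the least standard model. If no arrow is trivial, each of its sets injects into the set of a root, as in the proof of Proposition 4. The finitely many roots are HOL types, so condition (c) holds. ∎

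## 8.2 Finality among functors

Nested types are usually specified by a universal property in a category of functors. Our indexed principle implies it.

Suppose that all parameters have kind $*$ and that $\Rightarrow$ does not occur. Function spaces with a fixed domain may still occur as basic operators. We work in set theory, so that type variables may denote arbitrary sets.

Let $G=(G_T)$ be a tuple of set functors of the right arities. For an arrow-free code $\sigma$ in the variables $\vec\alpha$ and a tuple $A$ of sets, obtain $[\![\sigma]\!]_GA$ by reading $T$ as $G_T$ and $\vec\alpha$ as $A$. The equations define an endofunctor $H$ on such tuples:

$$(HG)_T=[\![\,t_T[\vec\alpha/\vec x]\,]\!]_G.$$

Let $D(A)$ be the final coalgebra of Lemma 2, indexed by all arrow-free codes in $\vec\alpha$. Identify $D(A)_{\alpha_i}$ with $A_i$, and put $K_TA=D(A)_{T\vec\alpha}$.

**Proposition 12** Under these assumptions, $K$ is the final $H$-coalgebra if $W$ contains all sequences, and the initial $H$-algebra if $W$ is empty.

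**Proof** By Lemma 3, maps $g_i:A'_i\to D(A)_{\theta\alpha_i}$ have a unique extension $\bar g_\sigma:D(A')_\sigma\to D(A)_{\theta\sigma}$. It is bijective if the $g_i$ are. By uniqueness, a composite of extensions is an extension. Taking $\theta$ to be the identity makes each $K_T$ a functor.

Define bijections $j^A_\sigma:[\![\sigma]\!]_KA\to D(A)_\sigma$ by recursion on $\sigma$. At a variable, use the identity. At $B\vec\sigma$, use $\mathtt{out}^{-1}\circ B(j^A_{\sigma_1},\dots,j^A_{\sigma_n})$. At $T\vec u$, use the component at $T\vec\alpha$ of the extension of the $j^A_{u_i}$.

Since extensions compose, induction on $\sigma$ shows that $j$ is natural in $A$ and that

$$j^A_{\theta\sigma}=\bar g_\sigma\circ j^{A'}_\sigma,\qquad\text{where } A'_i=[\![\theta\alpha_i]\!]_KA \text{ and } g_i=j^A_{\theta\alpha_i}. \tag{6}$$

Define an isomorphism $d:K\to HK$ by $d_T=j^{-1}\circ\mathtt{out}$.

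Any natural transformation $c:G\to HG$ makes $([\![\sigma]\!]_GA)_\sigma$ a coalgebra, using $c$ at names and identities elsewhere. Apply this to $d$. Equation (6), with $\sigma$ the right side of an equation, says that $j^A$ is an isomorphism of coalgebras. So $([\![\sigma]\!]_KA)_\sigma$ is final.

Let $W$ contain all sequences, and let $c:G\to HG$ be given. For each $A$ there is a unique homomorphism $h^A_\sigma:[\![\sigma]\!]_GA\to[\![\sigma]\!]_KA$. It is natural in $A$, and

$$h^A_{\theta\sigma}=[\![\sigma]\!]_K(h^A_{\theta\vec\alpha})\circ h^{A''}_\sigma,\qquad\text{where }A''_i=[\![\theta\alpha_i]\!]_GA. \tag{7}$$

Both facts follow from the uniqueness in Lemma 3(a), since the two sides agree at variables and satisfy the corecursion equations elsewhere.

Put $\eta_T=h_{T\vec\alpha}$. By (7) and induction on terms, $h_\sigma$ is the map $[\![\sigma]\!]_\eta$ induced by $\eta$. Equation (1) at $T\vec\alpha$ now reads $d\circ\eta=H\eta\circ c$. Conversely, any $\eta$ satisfying this equation induces a homomorphism $[\![-]\!]_\eta$, which must be $h$. This proves finality.

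If $W$ is empty, $D(A)$ is well-founded. An algebra $HG\to G$ then determines unique maps $[\![\sigma]\!]_KA\to[\![\sigma]\!]_GA$ by well-founded recursion. Naturality and (7), with $G$ and $K$ exchanged, follow by well-founded induction. The preceding paragraph then proves that $(K,d^{-1})$ is initial. ∎

## 8.3 Examples

**Declarations without arrows.** These have level at most $1$. In fact Lemma 2 alone realizes the inhabited ones, for arbitrary BNFs and without size tables. They include lazy lists, the equations treated in [18] and [8], and `Bush`. Corollary 11 and Proposition 12 provide the inductive and coinductive bushes as HOL type operators with the expected meaning.

**Nesting with contravariance.** Let `cset` be the operator of countable sets, and consider

$$\mathtt{Tree}\;x\;y=x\times\mathtt{cset}\,\big(y\Rightarrow \mathtt{Tree}\,(\mathtt{Tree}\;x\;y)\,(y\times y)\big).$$

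From the root $\mathtt{Tree}\;\alpha\;\beta$, every domain is a product of copies of $\beta$. The level is $2$, so HOL defines this codatatype.

Now exchange the two arguments of the outer recursive call. The root then recurs as a domain. This gives an essential cycle through a negative edge, and the level becomes infinite.

**Unbounded order.** The type `Pow nat` is a folklore example of a type too large for HOL, and its level is infinite. The unfolding of `Pow bool` also nests arrows to unbounded depth on the left. But all its domains have finite size, so its level is $1$. The level is thus not a function of the syntactic order of a type.

**Higher kinds.** Put $\mathtt{Cont}\;r\;x=(x\Rightarrow r)\Rightarrow r$. Then `Fix (Cont bool)` has infinite level, while `Fix (Cont unit)` has level $0$. Neither is strictly positive.

# 9 Conclusions

Paulson's method represents recursive types as subsets of one HOL type. For inhabited, simply kinded declarations over the operators of §2, Theorem 10 shows that cardinality is the only obstacle to this method. Wherever one type has room for injective constructors, HOL derives corecursion and coinduction as well. No construction within a single type can accept more of these declarations.

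Several ingredients are borrowed. Fu and Selinger [9] represent bushes in Agda by a family indexed by the depth of nesting; indexing by codes is the same idea. Abbott, Altenkirch and Ghani [1] reduce nested inductive types to W-types. Abel, Matthes and Uustalu [2] give iteration and coiteration at higher kinds in System $F^\omega$, and Johann and Polonsky [11] give a categorical semantics for higher-kinded data types. Those works use dependent types, impredicative polymorphism or set theory, and do not address HOL's limit on cardinality. Reading parameterized type definitions as grammars for infinite trees goes back to Solomon [17].

The contributions here are the level, the matching construction and lower bound, and the reduction of the criterion to a decidable problem with certificates that HOL can check.

Other extensions of BNFs, to quotients of polynomial functors [4] and to variable binding [7], concern the basic operators rather than the form of the recursion. We have not treated them, nor kind polymorphism or dependent types. Proposition 9 also shows that the complete test can be very expensive. An implementation could first try a cheap bound on the level, since Proposition 6 accepts any bound that HOL can prove.

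# References

[1] M. Abbott, T. Altenkirch and N. Ghani. Representing nested inductive types using W-types. *ICALP*, 2004.

[2] A. Abel, R. Matthes and T. Uustalu. Iteration and coiteration schemes for higher-order and nested datatypes. *Theoretical Computer Science* 333, 2005.

[3] K. Aehlig. A finite semantics of simply-typed lambda terms for infinite runs of automata. *Logical Methods in Computer Science* 3(3), 2007.

[4] J. Avigad, M. Carneiro and S. Hudon. Data types as quotients of polynomial functors. *ITP*, 2019.

[5] S. Berghofer and M. Wenzel. Inductive datatypes in HOL: lessons learned in formal-logic engineering. *TPHOLs*, 1999.

[6] R. Bird and L. Meertens. Nested datatypes. *Mathematics of Program Construction*, 1998.

[7] J. C. Blanchette, L. Gheri, A. Popescu and D. Traytel. Bindings as bounded natural functors. *POPL*, 2019.

[8] J. C. Blanchette, F. Meier, A. Popescu and D. Traytel. Foundational nonuniform (co)datatypes for higher-order logic. *LICS*, 2017.

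[9] P. Fu and P. Selinger. Dependently typed folds for nested data types. arXiv:1806.05230, 2018.

[10] E. L. Gunter. Why we can't have SML-style datatype declarations in HOL. *Higher Order Logic Theorem Proving and its Applications*, 1992.

[11] P. Johann and A. Polonsky. Higher-kinded data types: syntax and semantics. *LICS*, 2019.

[12] N. Kobayashi and C.-H. L. Ong. Complexity of model checking recursion schemes for fragments of the modal mu-calculus. *Logical Methods in Computer Science* 7(4), 2011.

[13] P. Parys. Recursion schemes, the MSO logic, and the U quantifier. *Logical Methods in Computer Science* 16(1), 2020.

[14] L. C. Paulson. Mechanizing coinduction and corecursion in higher-order logic. *Journal of Logic and Computation* 7(2), 1997.

[15] S. Salvati and I. Walukiewicz. Typing weak MSOL properties. *Logical Methods in Computer Science* 13(1), 2017.

[16] L. Santocanale. μ-Bicomplete categories and parity games. *Theoretical Informatics and Applications* 36, 2002.

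[17] M. Solomon. Type definitions with parameters. *POPL*, 1978.

[18] D. Traytel, A. Popescu and J. C. Blanchette. Foundational, compositional (co)datatypes for higher-order logic. *LICS*, 2012.
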